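# Complete Crawling Using Neighbors' Degrees: Randomization and Unlimited Computation Beat the Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Some social network APIs return the degrees and properties of all adjacent nodes together with an adjacency list. A crawler can then determine a static, weakly connected network, and hence all of its features, without querying every node. We ask how close it can come to the smallest number of queries that suffices on the given network. A classical matching argument gives competitive ratio 2, and we prove that this is optimal for deterministic crawlers. Our main result is that a randomized crawler with unlimited computation achieves expected ratio at most $2-\delta$ on every such network, for an absolute constant $\delta>0$. The crawler is obtained from the minimax theorem, and the constant we prove is tiny, $\delta=2^{-288}$. No randomized crawler has ratio below $4/3$. If the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time crawler has ratio below 2.

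## 1 Introduction

Online social networks (OSNs) are usually accessed through an application programming interface (API) that returns one user's adjacent nodes per call. Calls are limited or charged, so graph features are commonly estimated from a random walk. Hasegawa, Hironaka and Shudo [11] consider APIs that also display the degrees and properties of the adjacent nodes. Their walk adds these nodes to its sample for free, and they recommend spending the available computation between calls on this step.

The displayed degrees have a second use. By subtracting the edges it has already seen, a crawler learns how many edges are still missing at each visible node. It can therefore recognize the moment when nothing is missing and every feature is known exactly. This can happen long before all nodes are queried. We ask how few queries are needed to reach that moment, and whether computation between calls can reduce the number.

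A crawler that knew the network in advance would query a smallest connected vertex cover containing the initial node. Without that knowledge, querying both ends of unseen edges costs at most twice as much. This is the classical factor two for vertex cover [14, 16]. Improving it faces an obstacle even when computation is free: an edge is seen only after one of its ends has been paid for.

We show that the factor two can nevertheless be beaten on all weakly connected graphs, by a randomized crawler with no bound on its running time (Theorem 9). The improvement is a very small absolute constant. It disappears if the crawler is deterministic, or if it is told only whether a node has missing edges rather than how many. Under standard complexity assumptions it also disappears in polynomial time (Theorem 10). In comparison, the random walk of [11] has worst-case cost quadratic in the optimum, even when it skips nodes whose edges are all known (Theorem 11).

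## 2 Preliminaries

This section fixes the notation and the API, states the general tools we use, and identifies when a crawl can stop.

### 2.1 Definitions and Notations

Let $G=(V,E)$ be a finite directed graph without loops, with $n\ge2$ nodes named by positive integers. Two nodes are *neighbors* if an edge joins them in either direction, and $N(v)$ is the set of neighbors of $v$. A mutual connection counts as two edges. We write $d_{\rm sum}(v)=d_{\rm in}(v)+d_{\rm out}(v)$, and $a(v)$ for the property of $v$.

Connectivity, matchings and vertex covers ignore directions. The size of a maximum matching is $\nu(G)$.

### 2.2 Model

We use the API of [11]. The graph is weakly connected and static. A query at $v$ costs 1. It returns the friends and followers of $v$, with $d_{\rm in}$, $d_{\rm out}$ and $a$ for $v$ and for each of them. Answers are stored. An algorithm starts with the name of one node $s$ and no other information.

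Let $Q$ be the set of queried nodes. A node is *visible* if it is $s$ or a neighbor of a node of $Q$. Only visible nodes can be queried. An edge is *revealed* if it has an end in $Q$.

**DEFINITION 1.** The *residual degree* $r(v)$ is the number of unrevealed edges at $v$. A node is *open* if it is visible and $r(v)>0$.

For a visible node, $r(v)$ is $d_{\rm sum}(v)$ minus the number of revealed edges at $v$. The algorithm therefore knows it.

### 2.3 Probability Basics

We use von Neumann's minimax theorem for finite zero-sum games and the following standard facts.

**THEOREM 2** (Doob's maximal inequality). *If $(X_t)$ is a nonnegative martingale and $c>0$, then $\Pr[\max_tX_t\ge c]\le\mathbb E X_0/c$.*

**THEOREM 3** (data processing [8]). *If an event has probabilities $p$ and $q$ under distributions $\mu$ and $\mu'$, then the relative entropy in bits satisfies*
$$D(\mu\|\mu')\ \ge\ p\log_2\frac pq+(1-p)\log_2\frac{1-p}{1-q}\ \ge\ p\log_2\frac1q-1 .$$

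### 2.4 Complete Crawling

If no node is open, all neighbors of visible nodes are visible. By connectivity, every node is then visible and every edge is revealed. Thus no node is open exactly when $Q$ is a vertex cover, and at that point the graph and all its properties are known.

Conversely, an unrevealed edge $(x,y)$ can be replaced by a directed path from $x$ to $y$ through new nodes with arbitrary properties. This changes no answer received so far. Hence even the average of a binary label cannot be certified while a node is open.

**DEFINITION 4.** A *crawler* is an algorithm that stops, and does so only when no node is open. Let $\mathrm{opt}(G,s)$ be the minimum size of a connected vertex cover containing $s$. A crawler has *ratio* $c$ if $\mathbb E|Q|\le c\cdot\mathrm{opt}(G,s)$ at termination for every $(G,s)$.

The set $Q$ is always connected, and any connected set containing $s$ can be queried. So $\mathrm{opt}(G,s)$ is exactly the best cost in hindsight.

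The next statement gives the baseline. It also shows that, in the absence of assumptions such as a mixing-time bound, approximation is cheaper than complete crawling by at most a constant factor.

**THEOREM 5.**

1. *There is a deterministic polynomial-time crawler with cost at most $\min\{2\nu(G)+1,\ 2\,\mathrm{opt}(G,s)-1\}$.*
2. *Suppose an algorithm always stops and, on every input, estimates the average of a binary label within $1/5$ with probability at least $1-\beta$. Then on every input its expected cost is at least $(1-2\beta)\nu(G)$. If neighbors' degrees are not displayed, it is at least $(1-2\beta)n$.*

*Proof.* (1) Query $s$. While some node is open, query it and one of its unqueried neighbors. The pairs form a matching that avoids $s$, and every vertex cover meets each pair.

(2) Fix an edge and replace it by a long path, labeled so that the average moves by more than $2/5$. Run the algorithm on both graphs with the same coins. If it leaves the edge unrevealed, the outputs agree and one of them is wrong. So each edge is revealed with probability at least $1-2\beta$. Now sum over a maximum matching. Without displayed degrees, attach the path to a fixed node instead, and sum over all nodes. ∎

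## 3 Proposed Method

We first let $(G,s)$ be drawn from a known distribution with finite support, and we remove this assumption in Section 3.3. Node properties play no role. For each input, fix an optimal connected vertex cover $C\ni s$, and put $K=\mathbb E|C|$. A *posterior* probability is conditioned on everything the crawler has seen. Unspecified choices go to the smallest name.

We use two crawlers. The first never exceeds $2K$ in expectation. If it gains almost nothing, then on average the graph has at most about $2K$ nodes, apart from nodes attached only to a small set of hubs. In that situation the second crawler beats $2K$.

### 3.1 Querying by Posterior Probabilities

The first crawler works in *moves* of at most three queries.

**DEFINITION 6.** At the start of a move, an unqueried node is *thin* if it is visible with residual degree at most 2. Otherwise it is *thick*. This classification stays fixed during the move.

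Invisible nodes are thick. An open thick node has at least two distinct unqueried neighbors.

> **Algorithm 1** (parameter $0<\eta\le1/4$)
>
> Query $s$. While some node is open, choose an open node $v$ of largest residual degree and make one move.
>
> - **Type 1,** $r(v)=1$. Query $v$.
> - **Type 2,** $r(v)=2$. Query $v$. With probability $1/2$, also query a thick neighbor of $v$, if there is one.
> - **Type 3,** $r(v)\ge3$.
>   - *Short move.* If the posterior probability of $v\in C$ is at least $(1+\eta^2)/2$, query only $v$.
>   - *Long move.* Otherwise query $v$, and then a thick neighbor $w$ of $v$, if there is one. Let $p$ be the posterior probability of $v\notin C$ at this point. If $2p-1\ge\eta^2$, query a second thick neighbor of $v$, if there is one.

A bias in either direction helps. If $v$ is probably in $C$, it is worth querying alone. If it is probably outside $C$, its neighbors are probably all inside. A small gain therefore forces most of the relevant posteriors to stay near $1/2$, which yields the following structure.

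**THEOREM 7.** *Write the expected cost of Algorithm 1 as $(2-\gamma)K$. Then $\gamma>0$. Moreover, there are random node sets $H$ and $U$, determined by the input and the algorithm's coins, such that:*

1. *$C\cup H\subseteq U$, and every node outside $U$ has all its neighbors in $H$;*
2. *$\mathbb E|H|\le6(\eta+\gamma/\eta^2)K$;*
3. *$\mathbb E|U|\le(2+8\eta)K+\mathbb E|H|$.*

*Proof.* See Appendix A. ∎

### 3.2 Probabilistic Deferral of Nodes

Suppose that random sets $H$ and $U$ satisfy property 1 of Theorem 7. The second crawler knows their joint distribution with the input, but does not observe them. Put $J=U\setminus C$, which is an independent set. Let
$$\rho=2^{-23},\qquad \varepsilon=2^{-46}.$$

To *process* a node means the following. If the node is not open, do nothing. If it is open, make a *regular* query at it. Then, with probability $\varepsilon$, make an *extra* query at one of its unqueried neighbors. Extra queries find the hubs, following a device of Borgs et al. [6].

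> **Algorithm 2**
>
> Each node other than $s$ is *deferred*, independently with probability $\rho$, when it becomes visible. While some node is open, process an open node that is not deferred, if there is one. If there is none, let $F_0$ be the set of open nodes and run the following *batch* to its end.
>
> 1. While some open $v\in F_0$ has posterior probability of $v\in J$ below $1/4$, process it.
> 2. Let $F$ be the set of nodes of $F_0$ that are still open. If $F$ is empty, end the batch.
> 3. Choose $t$ uniformly from $\{1,\dots,\lceil|F|/2\rceil\}$. Process $t-1$ nodes of $F$, drawn one at a time, uniformly and without replacement.
> 4. Draw a set $J'$ from the posterior distribution of $J\cap F$.
> 5. Process all nodes of $F\setminus J'$, and then all nodes of $J'$.

Step 3 teaches the crawler enough that, in expectation, a constant fraction of $F$ lies in $J'$ and has no neighbor in $J'$. If such a node had no invisible neighbor at the start of the batch, it is no longer open when its turn comes.

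**THEOREM 8.** *If $\mathbb E|H|\le\varepsilon^2K$ and $\mathbb E|U|\le(2+\varepsilon)K$, then Algorithm 2 has expected cost at most $(2-\varepsilon)K$.*

*Proof.* See Appendix B. ∎

### 3.3 A Crawler for All Graphs

We now combine the two algorithms and remove the input distribution.

**THEOREM 9.** *Let $\delta=2^{-288}$. There is a randomized crawler, with no restriction on computation, such that for every finite weakly connected directed graph $G$ and every initial node $s$,*
$$\mathbb E|Q|\le(2-\delta)\,\mathrm{opt}(G,s).$$
*Given an upper bound on the node names, such a crawler can be computed by a finite linear program.*

*Proof.* Fix an input distribution with finite support and take $\eta=2^{-96}$, so that $\delta=\eta^3$. If $\gamma\ge\delta$ in Theorem 7, Algorithm 1 costs at most $(2-\delta)K$. Otherwise,
$$\mathbb E|H|\le12\eta K\le\varepsilon^2K,\qquad \mathbb E|U|\le(2+20\eta)K\le(2+\varepsilon)K,$$
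and Algorithm 2 costs at most $(2-\varepsilon)K$. In this case Algorithm 1 is not executed. It serves only to define the joint distribution of $(G,s,H,U)$.

Now consider all inputs with names in $\{1,\dots,N\}$. They and the deterministic crawlers on them form a finite game with payoff $|Q|-(2-\delta)\mathrm{opt}(G,s)$. Against every input distribution, we have found a crawler with expected payoff at most zero. It extends to inputs outside the support by querying open nodes whenever it sees an answer of probability zero. The minimax theorem gives one randomized crawler with expected payoff at most zero on all these inputs. Solving the game is a linear program.

It remains to remove $N$. Describe the $N$th crawler by the conditional distribution of its next action, given the past queries and answers. Choose any legal action at histories it never reaches. There are countably many histories, each with finitely many legal actions. By a diagonal argument, all these distributions converge along a subsequence of values of $N$. On a fixed input, the expected cost is a polynomial in finitely many of the probabilities. The limiting crawler therefore satisfies the bound on every input. ∎

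## 4 Evaluation

We assess the result through lower bounds and through a worst-case comparison with the random walk.

### 4.1 Relationship between the Crawler's Resources and Its Ratio

**THEOREM 10.**

1. *No deterministic crawler has ratio below 2.*
2. *If the API reports which visible nodes are open instead of their degrees, no randomized crawler has ratio below 2.*
3. *If the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized polynomial-time crawler has ratio below 2.*
4. *No randomized crawler has ratio below $4/3$.*

*Proof.* (1) Take sets $A$ and $B$ of size $k$, all edges from $A$ to $B$, and edges from $s$ to all of $A\cup B$. The crawler must query a whole side. Suppose that $A$ is completed first, by a query at $x$. The other case is symmetric.

For each $y\in B$ that is unqueried at that time, replace $(x,y)$ by an edge from $x$ to a new leaf and an edge from another new leaf to $y$. No earlier answer changes, so the crawler still queries all of $A$. It must also query every such $y$, whose leaf cannot otherwise become visible. It pays at least $2k+1$, whereas $\{s,x\}\cup B$ is a connected vertex cover of size $k+2$. Let $k\to\infty$.

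(2) Join $s$ to all nodes of $k$ disjoint stars with $L\ge2$ leaves each. Shuffle the names within each star, independently and uniformly. The optimum is at most $k+1$. The first query in a star is at a leaf with probability $L/(L+1)$, and a second query is then needed. Let $k,L\to\infty$.

(3) Given an undirected graph with vertex cover number $\tau\ge1$, take $j$ disjoint copies, orient them arbitrarily, and join a new node $s$ to all nodes. The optimum is $j\tau+1$. Simulating a crawler of ratio $c<2$ and keeping its best copy gives a vertex cover of expected size at most $c(\tau+1/j)$.

For a large constant $j$, Markov's inequality and repetition give an approximation within a fixed factor below 2, with high probability. Khot and Regev [13] proved that such an approximation is NP-hard under the Unique Games Conjecture.

(4) A gadget consists of a path $w\to z\to w'$, together with $L\ge3$ nodes mutually connected to $w$ and $L$ other nodes mutually connected to $w'$. Add edges from $s$ to $z$ and to these $2L$ nodes. All $2L+1$ of them have in-degree 2 and out-degree 1. Shuffle their names uniformly, and take $k$ independent gadgets. Using $w,z,w'$ in each gadget gives $\mathrm{opt}\le3k+1$.

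With probability $2L/(2L+1)$, the first query in a gadget misses $z$ and makes only one of $w,w'$ visible. Querying both then brings the cost of the gadget to at least 4. Leaving one unqueried requires querying its $L+1\ge4$ neighbors. Let $k,L\to\infty$. ∎

A recent preprint [20] states that approximating vertex cover within any fixed factor below 2 is NP-hard unconditionally. With that result, part 3 needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

### 4.2 Comparison with Existing Methods

For every value of its parameter $\alpha$, the algorithm of [11] queries the nodes of a simple random walk that follows edges in either direction. We give it an advantage: it pays for a visited node only if that node is open, since the node's list is otherwise already known.

**THEOREM 11.** *Run until no node is open, this walk has expected cost at most $2\,\mathrm{opt}^2+\mathrm{opt}$. There are inputs with arbitrarily large optimum on which its expected cost is at least $\mathrm{opt}^2/9$.*

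*Proof.* Let $C$ be an optimal cover. When the walk pays for $v\notin C$, some neighbor $x\in C$ is unqueried. That neighbor is also unvisited, since it would have been open at any earlier visit. The next step goes to $x$ with probability at least $1/d_{\rm sum}(v)\ge1/(2|C|)$. There are at most $|C|$ first visits to $C$, so the expected cost outside $C$ is at most $2|C|^2$.

For the lower bound, take $k$ base nodes including $s$, hubs $h_1,\dots,h_k$, and $k$ groups of $L$ nodes. Give each node of group $i$ one edge to every base node and one to $h_i$. Then $k\le\mathrm{opt}\le3k$.

For the unstopped walk, the number of visits to group $i$ before $h_i$ is reached is geometric with mean $k+1$. These visits go to independent uniform nodes of the group, and each distinct node is paid for. As $L\to\infty$, the expected number of such payments tends to $k(k+1)>k^2$. ∎

### 4.3 Discussion

Theorem 9 shows that the factor two is not forced by lack of information. It does not give a practical crawler, since its gain is tiny and its linear program is enormous. For practical use the crawler of Theorem 5 is the natural choice, and its ratio is optimal under each of the restrictions in parts 1–3 of Theorem 10.

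We have not determined the best randomized ratio, which lies in $[4/3,\,2-2^{-288}]$. We made no attempt to optimize the constants.

## 5 Related Work

Wang et al. [18] and Hasegawa et al. [11] use information about adjacent nodes to improve estimators. Chierichetti and Haddadan [7] bound the query cost of estimation in terms of the mixing time and the average degree. Ben-Eliezer et al. [5] use displayed degrees to speed up node sampling. Fan and Shin [10] relate the matching number to the cost of edge counting in a different model, which supplies random edges. None of these works concerns the competitive ratio of exact recovery.

Our access model is that of the 1-local algorithms of Borgs et al. [6], without random jumps. They study search, domination and related problems. Avrachenkov et al. [1] study how many nodes a crawl can cover on a budget. Vesdapunt and Garcia-Molina [17] use in-degrees and out-degrees to save API calls when updating an existing snapshot. Beerliova et al. [3] give a competitive analysis of network discovery with distance and shortest-path queries. To our knowledge, the best ratio previously available in our setting was the factor two implied by the matching argument of Gavril and Yannakakis (see [14]) or by Savage's depth-first search [16]. Part 1 of Theorem 5 is that argument.

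The factor two has been beaten in other models of incomplete information. Wang and Wong [19] obtain ratio 1.901 for online fractional vertex cover, where arriving nodes show their edges for free. Bampis et al. [2] obtain about 1.618 for a query problem on a known graph with stochastic node weights, given an exact vertex cover solver. Stochastic vertex cover [4, 9] starts from a known base graph. In our setting, every observation adds a node to the cover.

Several proof ideas are borrowed. Thresholds on the probability of belonging to an optimal cover, and covers of independently drawn instances, appear in [9]. Lemma 14 uses the entropy argument of correlation rounding [15]. The last case of Lemma 15 adapts the sampling lemma of Karger, Klein and Tarjan [12].

## 6 Conclusion

When an API displays neighbors' degrees and properties, all features of a static, weakly connected network are known once a connected vertex cover has been queried. The best deterministic competitive ratio for reaching that point is exactly 2. With randomization and unlimited computation, the best ratio is strictly below 2 and at least $4/3$. Its exact value remains open.

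## A Proof of Theorem 7

Let $\sigma(x)=1$ for $x\in C$ and $\sigma(x)=-1$ otherwise. We use the following counts for a run of Algorithm 1.

- $M_1$ and $M_2$ are the numbers of moves of types 1 and 2.
- A type 2 move at $v$ is *double* if, at its start, $v$ has an unqueried neighbor that is thin or lies outside $C$. The number of double moves is $M_2'$.
- For a type 3 move at $v\notin C$, let $A_v$ be the number of edges between $v$ and thin nodes. Put $A_v=0$ if $v\in C$. Let $A$ be the sum of $A_v$ over all type 3 moves.
- $Z$ is the number of nodes of $C\setminus\{s\}$ that are not queried while thick.

The first lemma is where the connectivity of $C$ is used.

**LEMMA 12.** *$M_1\le Z$ and $M_1+M_2+M_2'+A\le2Z$.*

*Proof.* For $j\in\{1,2\}$, maintain a set $R_j$ that equals $C\setminus\{s\}$ just after the query at $s$. A node leaves $R_j$ when it is queried. In addition, before each move we *discard* from $R_j$, one at a time, its visible nodes of residual degree at most $j$. A discarded node remains thin until it is queried, so at most $Z$ nodes are discarded. At the start of a move, $R_2$ is the set of thick nodes of $C$.

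Define
$$\Psi_j=\#\{\text{components of }G[R_j]\text{ with no visible node}\}+\#\{\text{unrevealed edges with no end in }R_j\}.$$
Initially $\Psi_j=0$, because $C$ is a connected vertex cover containing $s$.

A query increases neither term. Indeed, all edges at the queried node become revealed. If its removal splits a component, every piece contains one of its neighbors, which is now visible.

Discarding $z$ increases $\Psi_j$ by at most $r(z)\le j$. Each newly counted component uses an unrevealed edge from $z$ into $R_j$, and each newly counted edge is an unrevealed edge from $z$ to a node outside $R_j$. Since $\Psi_j\ge0$, its total decrease over the run is at most $jZ$.

At the start of a move of type at most $j$, no node of $R_j$ is visible. Each unrevealed edge at $v$ is therefore either counted in $\Psi_j$ or leads to a counted component. Querying $v$ decreases $\Psi_j$ by at least 1. For $j=1$, this proves the first inequality.

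In a double move, one of the two unrevealed edges at $v$ is itself counted in $\Psi_2$. The other is also counted or leads to a counted component, so the decrease is at least 2. A type 3 move decreases $\Psi_2$ by at least $A_v$. Adding these decreases proves the second inequality. ∎

Give each move a *score*, equal to the sum of $\sigma(x)$ over the thick nodes it queries, plus
$$\tfrac16\quad\text{(type 1)},\qquad -\tfrac16+\tfrac56\mathbf 1_{\rm double}\quad\text{(type 2)},\qquad \tfrac56A_v\quad\text{(type 3)}.$$
The only thin nodes queried are the nodes $v$ in moves of types 1 and 2. Hence
$$2|C|-|Q|=1+\sum_{x\ne s\text{ queried while thick}}\sigma(x)+2Z-M_1-M_2 .$$
Lemma 12 gives $2Z\ge\frac56(M_1+M_2+M_2'+A)+\frac13M_1$. Substituting,
$$2|C|-|Q|\ \ge\ 1+\sum_{\rm moves}\text{score}.\tag{1}$$

Consider a long move at the moment when $p$ is computed. Let $q$ be the posterior probability that both $v$ and $w$ are in $C$, with $q=0$ if there is no $w$. Call the move *neutral* if
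$$2p-1<\eta^2,\qquad p\ge\tfrac12-\eta,\qquad q\le\tfrac\eta2.$$
No other move is neutral.

**LEMMA 13.** *Condition on the history before a move, and let $\bar g$ be the expected score of the move. Then $\bar g\ge0$, and*
$$\Pr[\text{the move is not neutral}]\le\eta+2\bar g/\eta^2 .$$

*Proof.* A type 1 move scores $1/6$. Given the input, a double move has expected score at least $-\frac16+\frac56-\frac12=\frac16$. In any other type 2 move, all unqueried neighbors of $v$ are thick nodes of $C$, so the expected score is $-\frac16+\frac12$. A short move has expected score at least $\eta^2$. In all these cases $\bar g\ge\eta^2$, which proves both claims.

For a long move, let $Y=\sigma(v)+\sigma(w)+\frac56A_v$, omitting $\sigma(w)$ if there is no $w$. There are three cases.

- If $v\in C$, then $Y\ge0$, and $Y=2$ when also $w\in C$.
- If $v\notin C$ and $w$ exists, then $w\in C$ and $Y=\frac56A_v\ge0$.
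- If $v\notin C$ and there is no $w$, then $A_v\ge3$ and $Y\ge\frac32$.

Let $g$ be the conditional expected score at the moment when $p$ is computed, so that $\mathbb Eg=\bar g$. A third query contributes at least $2p-1>0$ to $g$, because $v\notin C$ forces the queried node into $C$. Thus $g\ge2q\ge0$.

If $2p-1\ge\eta^2$, we claim that $g\ge\frac56(2p-1)$. This is immediate when the third query is made. Otherwise $v$ has at most one thick neighbor. It had at least two unqueried neighbors, so it has a thin one. Then $Y\ge\frac56$ whenever $v\notin C$, and $g\ge\frac56p\ge\frac56(2p-1)$.

It follows that $(2p-1)_+\le\eta^2+\frac65g$. Since the move is long, $\mathbb E(1-2p)<\eta^2$. Therefore
$$\mathbb E(1-2p)_+=\mathbb E(1-2p)+\mathbb E(2p-1)_+\le2\eta^2+\tfrac65\bar g .$$
If the move is not neutral, then $g\ge\frac56\eta^2$, or $1-2p>2\eta$, or $g>\eta$. By Markov's inequality and $\eta\le1/4$, the probability of this is at most
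$$\frac{6\bar g}{5\eta^2}+\Bigl(\eta+\frac{3\bar g}{5\eta}\Bigr)+\frac{\bar g}{\eta}\ \le\ \eta+\frac{2\bar g}{\eta^2}.\qquad∎$$

By (1) and Lemma 13, the expected total score lies between $0$ and $\gamma K-1$. In particular $\gamma>0$, and the expected number of moves is at most $2K$.

Let $H$ consist of $s$ and all nodes queried in moves that are not neutral. Each move makes at most three queries, so
$$\mathbb E|H|\le1+3\Bigl(2\eta K+\frac{2(\gamma K-1)}{\eta^2}\Bigr)\le6\Bigl(\eta+\frac\gamma{\eta^2}\Bigr)K .$$

Append a final step to the history in which the input is disclosed. Let $W$ be the set of nodes of $G$ whose posterior probability of belonging to $C$ is at least $\frac12-\eta$ at some time. Then $C\subseteq W$. For each name, this posterior is a nonnegative martingale. Applying Theorem 2 and summing over names gives
$$\mathbb E|W|\le\frac K{1/2-\eta}\le(2+8\eta)K .$$

A neutral move queries only $v$ and possibly $w$. At its end, the posterior probability of belonging to $C$ is

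- equal to $1-p$ for $v$;
- at least $p$ for every neighbor of $v$;
- at least $\Pr[w\notin C\mid\text{history}]\ge1-p-q$ for every neighbor of $w$.

All three numbers are at least $\frac12-\eta$. So a queried node outside $H$ lies in $W$, together with all its neighbors.

Every edge has a queried end. Hence every edge has an end in $H$ or both ends in $W$. Taking $U=W\cup H$ proves Theorem 7. ∎

## B Proof of Theorem 8

Put $\kappa=2^{-17}$. In a batch, call $u\in F$ *good* if it is not drawn in Step 3, belongs to $J\cap J'$, and has no neighbor in $J'$.

**LEMMA 14.** *Given the history at the start of Step 3, the expected number of good nodes is at least $\kappa|F|$.*

*Proof.* Condition on that history throughout, and put $T=J\cap F$. Imagine that the drawing in Step 3 continues through all of $F$, in the order $u_1,u_2,\dots$. Let $\mathcal H_i$ be the history after $u_i$ is processed, and let $N_i=N(u_i)\cap F$.

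All edges at $u_i$ are revealed once it is processed, so $\mathcal H_i$ determines $N_i$. The entropy of $T$ is at most $|F|$ bits. The chain rule for mutual information gives
$$\sum_iI(T;N_i\mid\mathcal H_{i-1},u_i)\le|F| .$$
Put $\mathcal G=(t,\mathcal H_{t-1},u_t)$ and $Y=(N_t,\mathbf 1_{u_t\in J})$. Averaging over $t$, and allowing one bit for the indicator, we obtain
$$I(T;Y\mid\mathcal G)\le\frac{|F|}{\lceil|F|/2\rceil}+1\le3 .$$

Given $\mathcal G$, the set $J'$ has the distribution of $T$ and is independent of $Y$. So the left side is the relative entropy of the law of $(\mathcal G,T,Y)$ with respect to the law of $(\mathcal G,J',Y)$.

Consider the event that the indicator equals 1, and that the set in the middle coordinate contains $u_t$ and avoids $N_t$. Under the first law, this event is just $u_t\in J$, because $J$ is independent. By Step 1, its probability is at least $1/4$. Under the second law, its probability is $q=\Pr[u_t\text{ is good}]$. Theorem 3 gives $\frac14\log_2(1/q)-1\le3$, so $q\ge2^{-16}$.

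Finally, given the input, $J$, $J'$ and the history through Step 3, the node $u_t$ is uniform among the $|F|-t+1\ge|F|/2$ undrawn nodes. The expected number of good nodes is therefore at least $q|F|/2$. ∎

No node of $F_0$ is open after its batch, so each node belongs to at most one batch. Call $u\in J$ *blocked* if it belongs to some $F_0$ and has an invisible neighbor at the start of that batch. Let $B$ be the number of blocked nodes.

**LEMMA 15.** $\mathbb EB\le4\rho^2\,\mathbb E|U|$.

*Proof.* Condition on the input and on $H$ and $U$. Let $\Lambda$ be the set of deferred nodes. Order the nodes by the time they become visible, breaking ties by name. In this order, each node's deferral coin is independent of the past. Equivalently, all coins may be tossed in advance and read in this order.

At the start of a batch, a visible node outside $\Lambda$ is not open. Consequently,
$$\text{all neighbors of a visible node outside }\Lambda\text{ are visible.}\tag{2}$$

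Let $u$ be blocked, so that $u\in\Lambda$. Let $z$ be a neighbor that is invisible at the start of its batch. Then $z\in C$, since $u\notin C$. Let $y$ be the first neighbor of $u$ to become visible, and note that $y$ precedes $u$. At least one of the following cases holds.

**(i) The case $y\in\Lambda$.** For a fixed $u$, both $y$ and $u$ are deferred with probability at most $\rho^2$. This case contributes at most $\rho^2|J|$ in expectation.

**(ii) The case $z\in\Lambda$.** By (2), all visible neighbors of $z$ are deferred at the start of the batch. Let $L_z$ count the neighbors of $z$ that precede $z$ and also precede every neighbor of $z$ outside $\Lambda$. Then $u$ is counted in $L_z$.

We have $\Pr[L_z\ge j]\le\rho^j$, and $L_z$ is determined before the coin of $z$ is read. Summing over $z\in C$, this case contributes at most $\rho^2|C|/(1-\rho)$.

**(iii) The case $y,z\notin\Lambda$.** By (2), the visible node $y$ and the invisible node $z$ lie in different components of $G-\Lambda$.

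Root a spanning tree of $G[C]$ at $s$. Every component of $G[C\setminus\Lambda]$ other than that of $s$ contains a node whose parent is deferred. So the expected number of these components is at most $\rho|C|$.

Now read the coins of $C$ first, and start from $G[C\setminus\Lambda]$. Go through $J$ in a fixed order, reading each coin and adding the node if it is not deferred. Call a node a *joiner* if, just before its coin is read, its neighbors meet at least two components of the current graph.

Each added joiner reduces the number of components that meet $C$. The expected number of added joiners is therefore at most $\rho|C|$. A joiner is deferred with conditional probability $\rho$, so the expected number of deferred joiners is at most $\rho^2|C|/(1-\rho)$. Every node $u$ in this case is a deferred joiner.

The three contributions add up to at most $\rho^2(|J|+4|C|)\le4\rho^2|U|$. ∎

**Skipped nodes.** Let $S$ be the number of nodes of $J$ that receive no regular query. We claim that every good node $u$ that is not blocked is counted in $S$.

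Such a node is processed only in the last part of Step 5. If an extra query has reached it before then, it is not open. Otherwise, consider a neighbor $x$ that is unqueried at the start of the batch. This neighbor is visible, and its edge to $u$ keeps it open until it is queried. So $x\in F_0$, and $x\notin J'$ because $u$ is good. Hence $x$ is queried before the turn of $u$. This holds for all such neighbors, so $u$ is again not open.

With the sum taken over all batches, Lemmas 14 and 15 give
$$\mathbb ES\ \ge\ \kappa\,\mathbb E\sum|F|-4\rho^2\,\mathbb E|U|.\tag{3}$$

**Queries outside $U$.** Let $O$ be the number of regular queries outside $U$. Each is made at a node that has an unqueried neighbor and whose neighbors all lie in $H$. With probability $\varepsilon$, it is followed by a query at a new node of $H$. Hence
$$\mathbb EO\le\mathbb E|H|/\varepsilon\le\varepsilon K .$$
There are at most $|U|-S+O$ regular queries, so
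$$\mathbb E|Q|\le(1+\varepsilon)\bigl(\mathbb E|U|+\varepsilon K-\mathbb ES\bigr).\tag{4}$$

**Total cost.** If $\mathbb E|U|<1.9K$, the theorem follows from (4). Assume from now on that $\mathbb E|U|=\lambda K$ with $1.9\le\lambda\le2+\varepsilon$.

Over all batches, Step 1 makes at most $|U\cap\Lambda|+O$ regular queries. Each falls in $J$ with conditional probability below $1/4$. A deferred node of $J$ is counted in $S$, receives a regular query in Step 1, or belongs to some $F$. Since $\mathbb E|J\cap\Lambda|=\rho(\lambda-1)K$,
$$\rho(\lambda-1)K\ \le\ \mathbb ES+\tfrac14(\rho\lambda+\varepsilon)K+\mathbb E\sum|F| .$$
Combine this with (3), using $4\rho/\kappa=1/16$ and $\varepsilon/\rho=2^{-23}$:
$$(1+\kappa)\,\mathbb ES\ \ge\ \kappa\rho K\Bigl(\frac{3\lambda}4-1-\frac\lambda{16}-2^{-25}\Bigr)\ \ge\ 0.3\,\kappa\rho K .$$
Thus $\mathbb ES\ge\kappa\rho K/4=16\varepsilon K$. Substituting into (4),
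$$\mathbb E|Q|\le(1+\varepsilon)(2-14\varepsilon)K\le(2-\varepsilon)K .$$
This proves Theorem 8. ∎
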